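# Static Feedback Stabilization of Polynomial Systems: Beyond Computable Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven design methods for nonlinear systems search for a feedback that is polynomial in finitely many basis functions, and they give sufficient conditions for stabilization. We show that no countable family of such conditions characterizes stabilizability by continuous static state feedback. Among single-input control-affine polynomial systems of a certain fixed dimension and degree, the stabilizable ones do not form a Borel set. For rational coefficients, stabilizability is $\Sigma^1_1$-complete. Both statements hold for global and for local asymptotic stabilization. We also construct such a system, with rational coefficients, that is globally stabilized by a smooth feedback, but by no computable feedback and by no real polynomial in finitely many computable analytic basis functions. Finally, for a multi-input family with structured trigonometric basis functions, the global obstructions persist when the data are affected by small noise.

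## I. Introduction

For linear systems, one matrix inequality decides whether noisy data suffice for quadratic stabilization [1]. For polynomial systems, sum-of-squares (SOS) programs give sufficient conditions [2], [3]. Strässer, Berberich and Allgöwer [4] treat rational dynamics and, using polynomialization [5], dynamics built from functions such as $\sin$ and $\exp$. Their controllers are static feedbacks that are polynomial in the lifted coordinates. This raises two questions. Can richer basis functions and Lyapunov functions make such conditions necessary and sufficient? And does every stabilizable system have a stabilizer of this form?

The first question also arises for known models. The obstructions of Brockett [6] and Coron [7] are only necessary, and a complete characterization by such obstructions is still sought [8]. Artstein's theorem [9] is exact, but asks for an unknown function. Stabilizability of polynomial systems is NP-hard [10]. Korda [11] and Shevchenko, Liu and Liu [12] recently proved that stability of polynomial vector fields is undecidable, which makes stabilizability undecidable too. However, stability is a Borel and arithmetical property of the coefficients. These results therefore leave room for exact criteria made of infinitely many finite tests, and for homogeneous vector fields such a criterion exists [13]. They also say nothing about the form of a stabilizer. On that question, it is known that a stabilizable homogeneous system may lack a homogeneous stabilizer [14].

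We answer both questions in the negative for continuous, static, time-invariant feedback. Stabilizability of single-input polynomial systems is not Borel, and it is as hard as any problem that asks for a function satisfying arithmetical conditions (Theorem 8). In particular, an oracle for stability would not decide it. Moreover, one fixed polynomial system has smooth global stabilizers, none of which is computable (Theorem 9). These results apply to data-driven control with exact data. For structured non-polynomial basis functions, we obtain their global versions with noisy data (Theorem 11).

The proof forces every stabilizer to define infinitely many integer degrees, which encode an infinite path through a prescribed tree. Several ingredients have precedents. Integer equations are encoded in extension problems in [15], trees in divisibility conditions in [16], and integers in the zeros of $\sin$ in [17]. Storing an auxiliary system in the direction of the state, with its output driving the radius, is used in [11], [12], and [12] detects integer solutions through flows on tori.

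*Outline:* Section II gives the setting and the background from computability theory. Section III treats polynomial systems. Section IV treats non-polynomial basis functions and noisy data, and Section V concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and a dot for the real inner product. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Smooth means $C^\infty$, and $t_+=\max\{t,0\}$.

## II. Preliminaries

We first fix the control problem (Section II-A) and then collect the facts about trees that we need (Section II-B).

### A. Problem setting

Consider
$$\dot x=f(x)+g(x)u=\mathcal AZ(x)+\mathcal BH(x)u,\qquad f(0)=0,\tag{1}$$
with known basis functions $Z,H$. A *feedback* is a continuous map $u=k(x)$ with $k(0)=0$. It *stabilizes* (1) locally or globally if the origin of the closed loop is locally or globally asymptotically stable, with respect to all solutions.

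**Proposition 1** (Kurzweil [18]). *A feedback $k$ stabilizes (1) globally if and only if there is a smooth, positive definite, proper $V$ with $\nabla V\cdot(f+gk)<0$ on $\mathbb R^n\setminus\{0\}$. The local statement holds on a punctured ball, without properness.*

In the data-driven setting, $\mathcal A$ and $\mathcal B$ are unknown. From $N$ samples, possibly of several trajectories, one forms the matrix $\dot X$ of derivatives and the matrix $G$ with columns $(Z(x),H(x)u)$. For the noise bound used in the examples of [4], the consistent systems are
$$\Sigma=\big\{[A\ \ B]\ :\ \|\dot X-[A\ \ B]\,G\|\le \bar w\sqrt N\big\}.\tag{2}$$
The data are *informative* if one feedback globally stabilizes every system in $\Sigma$. If the true system belongs to $\Sigma$ and $G$ has full row rank, then every element of $\Sigma$ satisfies
$$\|[A\ \ B]-[\mathcal A\ \ \mathcal B]\|\le 2\bar w\sqrt N/\sigma_{\min}(G).\tag{3}$$

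### B. Trees and computability

A set or sequence of integers is *arithmetical* if it can be defined from a computable relation using finitely many quantifiers over integers. A set is $\Sigma^1_1$ if, in addition, one leading existential quantifier over integer sequences is allowed. It is *$\Sigma^1_1$-complete* if it is $\Sigma^1_1$ and every $\Sigma^1_1$ set reduces to it computably. It is *hyperarithmetical* if both it and its complement are $\Sigma^1_1$. Anything arithmetical relative to a hyperarithmetical object is hyperarithmetical, and a $\Sigma^1_1$-complete set is not [19].

A *name* of a continuous function $k$ is a sequence of rational polynomials $k_l$ with $|k-k_l|\le2^{-l}$ on $|x|\le l$. The function is computable, or hyperarithmetical, if it has a name with that property.

A *tree* is a nonempty set of finite strings of natural numbers that is closed under prefixes. A *path* is an infinite sequence all of whose prefixes lie in the tree.

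**Proposition 2.**

(a) *The trees that have a path form a non-Borel subset of the space of trees* [20, Sec. 27].

(b) *There is a uniformly computable sequence of trees $T_e$ such that $\{e: T_e\text{ has a path}\}$ is $\Sigma^1_1$-complete. There is a computable tree with a path but no hyperarithmetical path* (Kleene; see [19, Ch. 16]).

(c) *Every computably enumerable set of integer tuples is a projection of the integer zeros of an integer polynomial* [21].

We arrange that $T_0$ is the full tree and that $T_1$ has a path but no hyperarithmetical path. Let $\mathcal C$ be the set of numbers $\alpha=\sum_{l\ge1}b_l8^{-l}>0$ with digits $b_l\in\{0,1\}$. Write the digit sequence as $0^e1b'$, and read $b'$ as marking a set of nonempty strings, via a fixed enumeration. Let $T(\alpha)$ consist of the strings in $T_e$ with no marked prefix. Then $T(8^{-e-1})=T_e$. Taking $e=0$ and marking the complement of a tree $T$ gives a continuous map $T\mapsto\alpha$ with $T(\alpha)=T$.

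## III. Stabilizability of polynomial systems

We translate trees into integer equations (Section III-A), these into nowhere vanishing maps (Section III-B), and these into stabilizing feedbacks (Section III-C). Section III-D draws the consequences.

### A. From trees to integer equations

**Proposition 3.** *There is an algorithm that reads the digits of $\alpha\in\mathcal C$ and enumerates a set $E_\alpha\subset\mathbb N^3$ with the following property. The equations*
$$d_1(j_1)+d_2(j_2)+d_3(j_3)=1\quad(j\in E_\alpha),\qquad d_1(0)=d_2(0)=d_3(0)=0\tag{4}$$
*have a solution $d_i:\mathbb Z\to\mathbb Z$ if and only if $T(\alpha)$ has a path. A path can be computed from any solution.*

*Proof.* Let $w$ range over finite strings of pairs $(l,i)$ with $0\le i\le l$, and let $w^\flat$ be the string of second entries. Let $\mathfrak p_0,\mathfrak p_1,\dots$ be the primes, and let $\epsilon_l=l\bmod 2$. Consider integer unknowns $X_w,Y_w,Y_{w,l}$, subject to $X_\emptyset=1$, to $X_w=0$ whenever $w^\flat\notin T(\alpha)$, and to
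$$Y_w-\epsilon_lX_w-\mathfrak p_lY_{w,l}=\sum_{i=0}^lX_{w(l,i)}\qquad\text{for all }w,l.\tag{5}$$

Take a solution, and suppose that $X$ vanishes at all children of $w$. Then $Y_w$ and $Y_w-X_w$ are each divisible by infinitely many primes, so $X_w=0$. Starting from $\emptyset$, we can therefore always find a child at which $X$ is nonzero. This computes a path.

Conversely, fix a path. Set all unknowns with index $w$ to zero unless $w^\flat$ is a prefix of the path. For the remaining $w$, proceed by induction on the length. Let $X_w$ be given, and let $i$ be the next entry of the path. By the Chinese remainder theorem, we can choose $Y_w$ and $Y_{w,l}$, $l<i$, so that the left side of (5) vanishes for $l<i$. For $l\ge i$, put $Y_{w,l}=0$ and define $X_{w(l,i)}$ by (5).

By introducing unknowns for partial sums, we rewrite the system effectively in unknowns $U_1,U_2,\dots$, as $U_1=1$ together with equations $U_{j_1}+U_{j_3}=U_{j_2}$. Let $E_\alpha$ consist of these triples $(j_1,j_2,j_3)$, of $(1,0,0)$, and of $(j,j,0)$ and $(0,j,j)$ for $j\ge1$. The last two families say that $d_2(j)=1-d_1(j)$ and $d_3(j)=d_1(j)$. The others then say that $U_j=d_1(j)$ is a solution. ∎

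Consider all tuples $(j_1,j_2,j_3,8^k,\sum_{l\le k}b_l8^{k-l})$ such that the algorithm lists $j$ after reading at most the binary word $b_1\dots b_k$. By Proposition 2(c), they are the first five coordinates of the integer zeros of some $D\in\mathbb Z[m_1,\dots,m_r]$. Call $m\in\mathbb Z^r$ *active* if $D(m)=0$ and the word encoded by $(m_4,m_5)$ is a prefix of the digits of $\alpha$. Then
$$E_\alpha=\{(m_1,m_2,m_3):m\text{ is active}\}.$$
For a zero of $D$, the number $|m_4\alpha-m_5|$ is at most $1/7$ if the word is a prefix, and at least $6/7$ otherwise. Define
$$P_\alpha(m,s)=D(m)^2+\big(4(m_4\alpha-m_5)^2+s^2-1\big)^2,\qquad s_\alpha(m)=\sqrt{\big(1-4(m_4\alpha-m_5)^2\big)_+}.$$
For $m\in\mathbb Z^r$ we obtain
$$P_\alpha(m,s_\alpha(m))=0\ \text{ if $m$ is active},\qquad P_\alpha(m,\cdot)\ge1\ \text{ otherwise}.\tag{6}$$

### B. From integer equations to nowhere vanishing maps

From now on $m\in\mathbb R^r$ is real. Let $v\in\mathbb R^3$, with indices read modulo 3, and put
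$$p(v)=(v_1^2-v_3^2,\ v_2^2-v_3^2),\qquad a(m,v)=\prod_{i=1}^3\big(v_i^2+m_i^2v_{i+1}^2\big).$$
Further, let $\mu_i=v_{i+1}v_{i+2}$ for $i=1,2,3$, and $\mu_0=\mu_4=\dots=\mu_r=v_1v_2v_3$.

A feedback will have to choose $q$ such that $p+aq\neq0$. The integer $d_i(m_i)$ will be a winding number along the $i$-th side of a triangle, and the triangle is filled in exactly when $m$ is active.

Let $\Delta=\{v\ge0:|v|=1\}$, with sides $\Delta_i=\Delta\cap\{v_i=0\}$, and let $t_i=v_i^2/|v|^2$. We use two closed sets.

- $\mathcal X_\alpha$ consists of the $(m,v)\in\mathbb R^r\times\Delta$ such that $m_i\in\mathbb Z$ whenever $\mu_i\ne0$ $(i=1,2,3)$, and $m$ is active whenever $\mu_0\neq0$.
- $\mathcal X_\alpha^+$ consists of the $(m,v)$ with $\frac12\le|v|^2\le\frac32$ such that $m_i\in\mathbb Z$ whenever $t_{i+1},t_{i+2}>\frac16$ $(i=1,2,3)$, and $m$ is active whenever $t_1,t_2,t_3>\frac16$.

**Proposition 4.** *If (4) is solvable, there is a smooth $q:\mathbb R^r\times\mathbb R^3\to\mathbb R^2$ such that $p+aq\ne0$ on $\mathcal X^+_\alpha$ and $|q|\le C_0$, where $C_0$ is an absolute constant.*

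*Proof.* Let $\tau_i=(t_i-\frac16)_+/\sum_j(t_j-\frac16)_+$. On $\mathcal X_\alpha^+\cap\{t_i\le\frac16\}$, define
$$\kappa=p\,e^{2\pi\mathrm i\,d_i(m_i)\tau_{i+1}}\ \text{ if }m_i\in\mathbb Z,\qquad \kappa=p\ \text{ if }\tau_{i+1}\in\{0,1\}.$$
These two closed cases cover the set and agree on their overlap. Where the sets for two indices meet, $\tau$ is a coordinate vector and $\kappa=p$. Thus $\kappa$ is continuous. It is nonzero because $p$ vanishes only at $t=(\frac13,\frac13,\frac13)$. Also, $\kappa/|v|^2$ depends only on $(m,t)$.

It remains to define $\kappa$ on the triangle $\{t_1,t_2,t_3\ge\frac16\}$ for each active $m$. Traverse its boundary so that $\tau_{i+1}$ increases from 0 to 1 on the side $t_i=\frac16$. Then $p/|v|^2=(t_1-t_3)+\mathrm i(t_2-t_3)$ has winding number $-1$. Hence $\kappa/|v|^2$ has winding number $-1+\sum_id_i(m_i)=0$, and it extends over the triangle with nonzero values of modulus at most 2.

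Wherever $\kappa\ne p$, each factor of $a$ is at least $\frac1{12}$. On the triangle, this follows from $v_i^2\ge\frac1{12}$. On $\{t_i\le\frac16\}$, the inequality $\kappa\ne p$ requires $t_{i+1},t_{i+2}>\frac16$, and also $|m_i|\ge1$ because $d_i(0)=0$.

Therefore $q=(\kappa-p)/\max\{a,12^{-3}\}$ is continuous on $\mathcal X_\alpha^+$, with $p+aq=\kappa$ and $|q|\le6\cdot12^3$. Extend $q$ by Tietze's theorem. Then approximate it by a smooth map, with error below 1 everywhere and below $|\kappa|/(1+a)$ on $\mathcal X_\alpha^+$. ∎

The converse needs one more variable, since we will apply it to a return map.

**Proposition 5.** *Let $\Phi=(\Phi',\Phi''):\mathcal X_\alpha\times[1,2]\to\mathbb R^2\times\mathbb R$ be continuous and nowhere zero, and denote its last argument by $\sigma$. Suppose that*
$$\Phi''\ge0\text{ at }\sigma=1,\qquad\Phi''\le0\text{ at }\sigma=2,\qquad p\cdot\Phi'>0\text{ wherever }a=0.\tag{7}$$
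*Then (4) is solvable.*

*Proof.* For $\lambda\in[0,1]$, let
$$\Psi=(1-\lambda)\big(p(v),\tfrac32-\sigma\big)+\lambda\Phi.$$
By the hypotheses, $\Psi$ has no zero with $\lambda=1$, with $\sigma\in\{1,2\}$, or with $a=0$. The last case includes the vertices of $\Delta$. For $\lambda=0$, the only zero in $(v,\sigma)$ has $v$ at the center of $\Delta$ and $\sigma=\frac32$, and it is nondegenerate.

If $m_i\in\mathbb Z$, then $\{m\}\times\Delta_i\subset\mathcal X_\alpha$, and $\Psi(m,\cdot)$ has no zero on the boundary of the cube $\Delta_i\times[1,2]\times[0,1]$. Orient this cube as a face of the four-dimensional cell $\Delta\times[1,2]\times[0,1]$, and consider the Brouwer degree
$$d_i(m_i)=\deg\big(\Psi(m,\cdot),\ \Delta_i\times[1,2]\times[0,1],\ 0\big).\tag{8}$$
By homotopy invariance, it does not depend on the other coordinates of $m$. If $m_i=0$, then $a=0$ on $\Delta_i$, so $d_i(0)=0$.

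If $m$ is active, then $\Psi(m,\cdot)$ is defined on the whole cell. A map from the boundary of the cell, a closed oriented 3-manifold, to $\mathbb R^3$ has total degree zero. The face $\lambda=0$ contributes $\pm1$, independently of $m$, and we choose the orientation so that it contributes $-1$. The only other faces that can contain zeros are the three cubes. Hence $\sum_id_i(m_i)=1$. ∎

### C. From nowhere vanishing maps to stabilizers

A polynomial cannot test whether $m_l$ is an integer, but resonance between two oscillators can. We introduce an auxiliary system with scalar input $\tilde u$, time $\theta$, and state
$$y=(m,v,s,o,c,\zeta,z)\in\mathbb R^r\times\mathbb R^3\times\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C^r\times\mathbb R^3.$$
The components $m,v,s,o$ are constant, and
$$c'=\mathrm ic,\qquad\zeta_l'=2\mathrm i\,m_l\zeta_l,\qquad z'=\omega^2\,(c\cdot p+a\tilde u)\,\big(|z|^2\hat c-(\hat c\cdot z)z\big),\tag{9}$$
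where $\hat c=(c_1,c_2,0)$ and $\omega=4z_3-2-c_1$. We abbreviate this as $y'=f_0(y)+g_0(y)\tilde u$. Its output is the polynomial
$$\begin{aligned}\gamma={}&c_1^2\sum_{l=1}^r\big(4\mu_l^2m_l^2c_2^2-|\zeta_l-\mu_l|^2\big)+c_2^2(4z_3-c_2)-\mu_0^2P_\alpha(m,s)\\&-(|v|^2-1)^2-(|c|^2-1)^2-(|z|^2-1)^2.\end{aligned}$$
For every input, $|c|$, $|\zeta_l|$, $|z|$, $|y|$ and the sign of $z_3$ are constant. If $z_3\ne0$, then for every constant $\kappa\in\mathbb R^2$,
$$\Big(\frac{\kappa\cdot(z_1,z_2)}{z_3}\Big)'=\frac{|z|^2}{z_3}\,\omega^2\,(c\cdot p+a\tilde u)(c\cdot\kappa).\tag{10}$$

**Proposition 6.**

(a) *Let $(m,v)\in\mathcal X_\alpha$ and $o\in\mathbb R$. Start (9) at*
$$y^0(m,v)=\big(m,\ v,\ s_\alpha(m),\ o,\ 1,\ (\mu_l)_{l=1}^r,\ (0,0,1)\big)$$
*with any continuous input. Then $\gamma\ge0$ as long as $\theta\le2\pi$. If $(z_1,z_2)(2\pi)=0$, then $y(2\pi)=y^0$. If $a=0$, then $p\cdot(z_1,z_2)(2\pi)>0$.*

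(b) *Suppose that $p+aq\ne0$ on $\mathcal X_\alpha^+$, and let $\tilde u=c\cdot q(m,v)$. Then every solution satisfies $\liminf_{\theta\to\infty}\gamma<-2\delta$, where $\delta=10^{-4}$.*

*Proof.* **Proof of (a):** We have $c=e^{\mathrm i\theta}$ and $\zeta_l=\mu_le^{2\mathrm im_l\theta}$. For each $l$, either $\mu_l=0$ or $m_l\in\mathbb Z$. Hence $\zeta_l$ is $2\pi$-periodic and
$$|\zeta_l-\mu_l|^2=4\mu_l^2\sin^2(m_l\theta)\le4\mu_l^2m_l^2c_2^2.$$
Together with (6), this gives $\gamma\ge c_2^2(4z_3-c_2)$.

On $[\pi,2\pi]$ the right side is nonnegative, since $z_3>0\ge c_2$. On $[0,\pi]$ we use $\omega(0)=1$ and $\omega'=c_2+\phi(\theta)\omega$, with a continuous $\phi$. This gives $\omega>0$, so $4z_3>2+c_1\ge c_2$.

The second claim follows from $|z|=1$ and $z_3>0$. If $a=0$, then some $v_i$ vanishes, so $p\ne0$. The third claim then follows from (10) with $\kappa=p$, because $\omega>0$ on $[0,\pi]$.

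**Proof of (b):** There is a progression $\theta_j=\theta_0+j\pi$ on which $c_2=0$. At these times,
$$\gamma=-|c|^2\sum_l|\zeta_l-\mu_l|^2-\mu_0^2P_\alpha-(|v|^2-1)^2-(|c|^2-1)^2-(|z|^2-1)^2.$$
We may thus assume that $|v|^2,|c|^2,|z|^2\in[\frac12,\frac32]$, since otherwise $\gamma(\theta_j)\le-\frac14$.

Suppose first that $(m,v)\notin\mathcal X_\alpha^+$. There are two possibilities. In the first, $m$ is an inactive integer vector and $\mu_0^2\ge12^{-3}$, so (6) gives $\gamma(\theta_j)\le-12^{-3}$. In the second, some $m_l\notin\mathbb Z$ has $\mu_l^2\ge12^{-3}$. Then $\zeta_l(\theta_j)=\zeta_l(\theta_0)e^{2\pi\mathrm im_lj}$ has mean zero over $j$, so $|\zeta_l(\theta_j)-\mu_l|^2$ has mean at least $\mu_l^2$. In both cases, $\liminf\gamma\le-\frac12\cdot12^{-3}<-2\delta$.

Now let $(m,v)\in\mathcal X^+_\alpha$, so that $\kappa=p+aq\ne0$. We claim that $z_3\to0$. If $z_3\neq0$, then by (10) the function $Y=\kappa\cdot(z_1,z_2)/|z_3|$ satisfies
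$$Y'\ge|z|\,\omega^2(c\cdot\kappa)^2.$$
If $Y$ were bounded, Barbalat's lemma would give $\omega\,(c\cdot\kappa)\to0$. Along a solution in the limit set, $\omega\,(c\cdot\kappa)$ would vanish identically, so $z$ would be constant. But for constant $z$, the product $(4z_3-2-c_1)(c\cdot\kappa)$ has at most four zeros on the circle traversed by $c$. Hence $Y\to\infty$, which proves the claim. At the times when $c=\mathrm i|c|$, we obtain
$$\gamma\le|c|^2(4z_3-|c|)\to-|c|^3<-2\delta.\qquad∎$$

We now define the plant. Choose $M(y)=K(1+|y|^2)^K$, with an integer $K\ge1$ so large that $|\gamma|\le M$ and $|\gamma'|\le M$ along (9) whenever $\alpha\in[0,1]$ and $|\tilde u|\le C_0|c|$. Put $L=40M^2/\delta^3$.

The state of the plant is $x=(\rho,\eta)\in\mathbb R\times\mathbb R^{3r+10}$, and $y=\eta/\rho$ for $\rho\ne0$. There are two versions, $\nu=0$ for the global problem and $\nu=1$ for the local one. Let
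$$\sigma=\rho(1+|y|^2)^\nu,\qquad\ell=\rho^\nu(\sigma-1).$$
Thus $\ell=\rho-1$ for $\nu=0$, and $\ell=|x|^2-\rho$ for $\nu=1$. The plant is
$$\dot x=h(x)\,x+\rho^R\begin{bmatrix}0\\ \rho f_0(y)+g_0(y)u\end{bmatrix},\qquad h=\rho^R\big(\gamma-L(\sigma-1)^2\big)-\ell^2.\tag{11}$$
Here $R$ is even and so large that $\rho^Rf_0$, $\rho^Rg_0$, $\rho^R\gamma$ and $\rho^RL(\sigma-1)^2$ are polynomials in $x$ divisible by $\rho$. Then (11) is a single-input polynomial system with coefficients in $\mathbb Z[\alpha]$. Its dimension and its degree bound do not depend on $\alpha$. For $\nu=0$, its linearization at the origin is $\dot x=-x$.

For every input, $\frac{d}{dt}|x|=h|x|$, and the sign of $\rho$ is constant. For $\rho>0$, introduce the time $d\theta=\rho^Rdt$. Then $y$ obeys (9) with $\tilde u=u/\rho$, and
$$\sigma'=\sigma\Big(\gamma-\big(L+\rho^{2\nu-R}\big)(\sigma-1)^2\Big),\qquad|x|=\sigma\,(1+|y|^2)^{\frac12-\nu}.\tag{12}$$
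Define the open layer $\Lambda=\{\rho>0,\ |\sigma-1|<\frac12\}$. Since $L>4M$, and since $h=-\ell^2$ at $\rho=0$,
$$h(x)<0\qquad\text{for all }x\notin\Lambda\cup\{0\}.\tag{13}$$

**Theorem 7.** *Let $\alpha\in\mathcal C$.*

(i) *If $T(\alpha)$ has a path, then some feedback stabilizes (11) globally. It is smooth on $\mathbb R^n$ if $\nu=0$, and smooth on $\mathbb R^n\setminus\{0\}$ if $\nu=1$.*

(ii) *Suppose that a feedback $k$ stabilizes (11), globally if $\nu=0$ or locally if $\nu=1$. Then $T(\alpha)$ has a path. If $\alpha$ is rational, it has a path that is arithmetical relative to any name of $k$.*

*Proof.* **Proof of (i):** Take $q$ from Propositions 3 and 4. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[\frac12,\frac32]$, and supported in $[\frac14,2]$. Define
$$k(x)=\chi(\sigma)\,\rho\;c\cdot q(m,v)\ \text{ for }\rho>0,\qquad k(x)=0\ \text{ otherwise}.\tag{14}$$
Then $|k|\le C_0|x|$. Moreover, $k$ vanishes near every point with $\rho=0$, except possibly the origin when $\nu=1$. This gives the stated regularity.

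By (13), $|x|$ grows only in $\Lambda$, and a solution crosses the boundary of $\Lambda$ only with $\sigma$ decreasing. Since $|y|$ is constant, (12) yields $|x(t)|\le3|x(0)|$. Hence the origin is stable and all solutions are bounded.

Suppose that a solution remains in $\Lambda$ from some time on. Then $\rho$ is bounded away from zero, so $\theta\to\infty$, and $\tilde u=c\cdot q$. By Proposition 6(b) and $|\gamma'|\le M$, there is a $\theta$-interval of length $\delta/M$ on which $\gamma\le-\delta$. On this interval,
$$\sigma'\le-\tfrac12\big(\delta+L(\sigma-1)^2\big),$$
where $L$ and $M$ are constant along the solution. Separation of variables bounds the length of such an interval by
$$\int_{-\infty}^{\infty}\frac{2\,d\sigma}{\delta+L(\sigma-1)^2}=\frac{2\pi}{\sqrt{\delta L}}=\frac{2\pi}{\sqrt{40}}\,\frac\delta M<\frac\delta M,$$
a contradiction. Every solution therefore eventually stays outside $\Lambda$, and it converges to the origin by (13).

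**Proof of (ii):** Proposition 1 gives $V$ with $\nabla V\cdot(f+gk)<0$ on a set $\Omega$, which is $\mathbb R^n\setminus\{0\}$ for $\nu=0$ and a punctured ball for $\nu=1$. By a partition of unity, some smooth $\tilde k$ on $\Omega$ satisfies the same inequality. Its closed loop has no periodic orbit in $\Omega$. Fix an integer $o\ge1$ such that $\Omega$ contains all $x$ with $0<|x|\le2/o$.

For $(m,v)\in\mathcal X_\alpha$ and $\sigma_0\in[1,2]$, start this closed loop at $y=y^0(m,v)$ and $\sigma=\sigma_0$. While $\theta\le2\pi$, Proposition 6(a) gives $\gamma\ge0$. By (12), $\sigma'\ge-C(\sigma-1)^2$ near $\sigma=1$ for some constant $C$, so $\sigma$ cannot drop below 1. By (13), it cannot exceed 2. The formula for $|x|$ in (12) shows that the solution stays in a compact subset of $\Omega\cap\{\rho>0\}$. Hence it exists up to $\theta=2\pi$. Define
$$\Phi(m,v,\sigma_0)=\big(z_1(2\pi),\ z_2(2\pi),\ \sigma(2\pi)-\sigma_0\big).\tag{15}$$
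This map is continuous. By Proposition 6(a) and the bounds on $\sigma$, it satisfies (7), and a zero of it would give a periodic orbit in $\Omega$. Propositions 5 and 3 now provide a solution $d$ of (4) and a path.

Finally, let $\alpha$ be rational. Fix $i$ and $j$, and let $m$ have $i$-th coordinate $j$ and all other coordinates zero. The degree $d_i(j)$ in (8) depends only on the restriction of $\Phi$ to the square
$$Q_{ij}=\{m\}\times\Delta_i\times[1,2].$$
For *every* smooth control law on $\Omega$, the map (15) is defined and satisfies (7). The solutions starting in $Q_{ij}$ stay in a compact set $\mathcal K\subset\Omega$ that does not depend on the control law.

Let $(k_l)$ be a name of $k$. For large $l$, the Lyapunov inequality holds on $\mathcal K$ for $k_l$, and hence for all convex combinations of $k_l$ and $\tilde k$. None of the corresponding maps (15) vanishes on $Q_{ij}$. Thus $k_l$ yields the degree $d_i(j)$ for all large $l$.

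For a computable smooth control law, the map (15) is computable, because the solutions are unique and stay in a known compact set. If it has no zero on $Q_{ij}$, a finite computation confirms this and finds the degree (8). Therefore $d_i(j)$ is the eventual output of these computations as $l\to\infty$. So $d$, and the path computed from it, are arithmetical relative to the name. ∎

### D. Consequences for controller design

**Theorem 8.** *There are $n$ and $\bar d$ with the following property. Consider the single-input systems $\dot x=f(x)+g(x)u$ on $\mathbb R^n$ with $f(0)=0$ and with $f,g$ polynomial of degree at most $\bar d$. For global as well as for local stabilizability by continuous static feedback:*

(a) *The real coefficient vectors of the stabilizable systems do not form a Borel set.*

(b) *The rational coefficient vectors of the stabilizable systems form a $\Sigma^1_1$-complete set.*

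*Proof.* Use (11) with $\nu=0$ for the global problem and $\nu=1$ for the local one. By Theorem 7, it is stabilizable exactly when $T(\alpha)$ has a path. The map from a tree to $\alpha$, and then to the coefficients of (11), is continuous. Hence (a) follows from Proposition 2(a). Taking $\alpha=8^{-e-1}$ and using Proposition 2(b) gives hardness in (b).

For membership in $\Sigma^1_1$, apply Proposition 1. Stabilizability means that there exist names of $k$, $V$ and $\nabla V$ satisfying the conditions stated there. These conditions are arithmetical in the names, since they can be expressed on compact sets with rational data. ∎

For fixed degrees, the coefficient vectors for which an SOS program is feasible form a semialgebraic set, even if the program is bilinear. Countable unions, intersections and complements of such sets are Borel. Hence no criterion assembled from countably many such programs is necessary and sufficient.

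The same conclusion holds for data informativity. Take all monomials up to degree $\bar d$ as basis functions (without the constant in $Z$), rational samples for which $G$ has full row rank, and $\bar w=0$. Then $\Sigma$ contains only the true system by (3), and $\dot X$ is a linear function of its coefficients.

The next result shows that a design can be impossible even when stabilizability is known.

**Theorem 9.** *System (11) with $\nu=0$ and $\alpha=1/64$ has rational coefficients and is globally stabilized by a smooth feedback. However:*

(a) *No hyperarithmetical feedback, and in particular no computable feedback, stabilizes it globally.*

(b) *If $\psi_1,\dots,\psi_J$ are computable real-analytic functions on $\mathbb R^n$, then no feedback that is a polynomial in $\psi_1,\dots,\psi_J$, with arbitrary real coefficients, stabilizes it globally.*

*Proof.* We have $T(1/64)=T_1$, which has a path but no hyperarithmetical path. The existence of the smooth feedback and (a) follow from Theorem 7.

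For (b), add the monomials that occur to the list of basis functions. We may then assume that the stabilizer is $k_{\vartheta^*}$, where $k_\vartheta=\sum_l\vartheta_l\psi_l$. Let $\Theta$ be a compact rational box with $\vartheta^*$ in its interior.

On $Q_{ij}$, the map (15) for $k_\vartheta$ is analytic jointly in $(\vartheta,v,\sigma_0)$. Let $\Theta_{ij}$ be the set of $\vartheta\in\Theta$ for which it has no zero on $Q_{ij}$. This set is relatively open, and its complement in $\Theta$ is the projection of a compact semianalytic set. It is therefore bounded and subanalytic, so it has finitely many connected components [22].

The degree (8) is constant on each component. Its modulus thus has a finite maximum $B_i(j)$ on $\Theta_{ij}$, which is attained at a rational point. By the last paragraph of the proof of Theorem 7, the function $B$ is arithmetical.

Since $\vartheta^*$ lies in every $\Theta_{ij}$, the equations (4) have a solution with $|d_i(j)|\le B_i(j)$ for all $i,j$. Such solutions are the paths of an arithmetical tree with an arithmetical bound on its branching. By König's lemma, a node of this tree lies on a path exactly when it has extensions of every length, which is an arithmetical condition. The leftmost path is therefore arithmetical. Proposition 3 then gives an arithmetical path of $T_1$, a contradiction. ∎

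Part (b) covers the lifted controllers of [4] for all basis functions composed from $\exp$, $\sin$, $\cos$, logarithms, roots and quotients with computable constants, provided that each subexpression is analytic on $\mathbb R^n$.

**Remark 10.** The difficulty comes from the continuity of the feedback. Take $q=0$ where $p\ne0$, and $q=(1,0)$ where $p=0$. Then $p+aq\ne0$ whenever $v\neq0$. Since $(m,v)$ is constant along solutions, the proof of Theorem 7(i) applies to the resulting discontinuous law (14). Thus every system (11), whatever the tree, is globally asymptotically controllable by one explicit rule.

## IV. Non-polynomial basis functions and noisy data

The systems (11) rely on exact first integrals, and we do not claim that Theorem 7 survives perturbation of their coefficients. In this section, trigonometric basis functions replace the oscillators. The obstruction then persists when every entry of $[A\ \ B]$ is uncertain.

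Let $\xi=(\rho,m,v,s,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^3\times\mathbb R\times\mathbb R^2$, and let $S$ embed $\mathbb R^2$ as the $z$-coordinates. Define
$$\beta=(\rho-1)^2+|z|^2+(|v|^2-1)^2+\mu_0^2P_\alpha(m,s)+\sum_{l=1}^r\mu_l^2\sin^2(\pi m_l).$$
With inputs $u_1\in\mathbb R^2$ and $u_2\in\mathbb R^{r+7}$, consider
$$\dot\xi=S\big(\rho\,p(v)+a(m,v)u_1\big)+\beta(\xi)u_2.\tag{16}$$
This has the form (1) with $Z=\rho p$, $H=\operatorname{diag}(aI,\beta I)$, $\mathcal A=S$ and $\mathcal B=[S\ \ I]$. The basis functions are polynomial in $(\xi,\sin\pi m,\cos\pi m)$, so (16) can be polynomialized. We treat $\rho p$, $a$ and $\beta$ as known basis functions and do not split them into monomials.

**Theorem 11.** *Let $\alpha\in\mathcal C$. Suppose that data from (16) satisfy the noise bound in (2), that $G$ has full row rank, and that $\bar w\le\sigma_{\min}(G)/(8\sqrt N)$.*

(i) *If $T(\alpha)$ has a path, then one smooth feedback globally stabilizes all systems in $\Sigma$, with a common smooth Lyapunov function.*

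(ii) *If $T(\alpha)$ has no path, then no feedback globally stabilizes even the true system.*

(iii) *For $\alpha=1/64$, the data are informative, but no hyperarithmetical feedback globally stabilizes the true system.*

*Proof.* **Proof of (i):** By (3), it suffices to treat the compact ball $\|[A\ \ B]-[\mathcal A\ \ \mathcal B]\|\le\frac14$. Let $\kappa=p+aq$, with $q$ from Proposition 4. Choose a smooth $\Gamma(m,v,s)>0$ such that $\Gamma|\kappa|\ge|(4,2m,2v,2s)|$ on the closed set $\mathcal X_\alpha^+\times\mathbb R$. Define
$$V=|m|^2+|v|^2+s^2+|z|^2+\rho^2\big(1+e^{-\Gamma\,\kappa\cdot z}\big).$$
This function is proper and positive definite. At a critical point, $\partial_\rho V=0$ forces $\rho=0$, and then $\xi=0$. We show that at each $\xi\ne0$, one input makes $\dot V<0$ for the whole ball.

If $\beta\ne0$, take $u_1=0$ and $\beta u_2=-\lambda\nabla V$. Then
$$\dot V\le-\tfrac34\lambda|\nabla V|^2+\tfrac54|\nabla V||Z|,$$
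which is negative for large $\lambda$. Near the origin, $\lambda=1$ suffices, because $\beta(0)>0$, $Z=O(|\xi|^3)$, and the Hessian of $V$ at the origin is positive definite.

If $\beta=0$, then $\rho=1$ and $z=0$, and (6) shows that $(m,v)\in\mathcal X_\alpha^+$. Hence $\nabla_zV=-\Gamma\kappa\ne0$ and $|\nabla V|\le\sqrt2\,\Gamma|\kappa|$. It follows that
$$\dot V\le-\Gamma\,\kappa\cdot(p+au_1)+\tfrac{\sqrt2}4\,\Gamma|\kappa|\,\big(|p|+|au_1|\big).$$
If $a=0$, this is negative because $\kappa=p$. Otherwise, it is negative for $au_1=\lambda\kappa$ with $\lambda$ large.

The strict inequality is open in $\xi$ and convex in $u$. As in [9], a partition of unity combines these choices into one smooth feedback.

**Proof of (ii) and (iii):** Let $k=(k^{(1)},k^{(2)})$ globally stabilize (16). For $(m,v)\in\mathcal X_\alpha$, the point $\xi=(1,m,v,s_\alpha(m),0)$ has $\beta=0$. It is not an equilibrium of the closed loop, so $p+ak^{(1)}(\xi)\neq0$. Therefore
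$$\Phi=\big(p+ak^{(1)}(\xi),\ \tfrac32-\sigma\big)$$
is nowhere zero and satisfies (7). Propositions 5 and 3 give a path of $T(\alpha)$, which proves (ii). For rational $\alpha$, the degrees (8), and hence the path, are computable from a name of $k$. Together with (i) and the choice of $T_1$, this proves (iii). ∎

By Proposition 2, no Borel set of parameters separates case (i) from case (ii), and distinguishing them for $\alpha=8^{-e-1}$ is $\Sigma^1_1$-hard. A fixed robustness margin therefore does not remove the difficulty.

## V. Conclusion

We showed that stabilizability of single-input polynomial systems by continuous static feedback is not Borel and is $\Sigma^1_1$-complete, both globally and locally, in one fixed dimension and degree. We also constructed a smoothly stabilizable polynomial system that no computable feedback, and no polynomial in computable analytic basis functions, stabilizes globally. For structured trigonometric basis functions, the global obstructions persist under small noise.

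An exact design theory must therefore restrict the plants or change the objective or the controller class. Our results do not cover semi-global practical stabilization, or dynamic, time-varying or hybrid controllers. We also made no attempt to minimize the dimension, and the situation for systems with few states remains open.
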